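\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mi}{\mathrm{I}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Monostable Perception, Arbitrage, and Information Substitutes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of Kong's theorem that information substitutes lead to monostable perception: when discrete signals are independent given the target, two approximate consensuses with enough overlap hold close beliefs. The proof is an arbitrage argument. Two different beliefs offer a sure profit, while little can be won against a consensus. It uses only $\ln t\le t-1$ and the AM--GM inequality for two numbers, and it quotes no result from information theory. We recover the theorem with its original constant, from a stronger bound that is asymptotically attained when there is one signal.
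\end{abstract}

\section{Introduction}

Two viewers look at the duck-rabbit figure. The first believes it is a duck with probability $\frac14$, and the second with probability $\frac34$. The first regards it as fair to multiply a stake by $2$ on ``duck'' and by $\frac23$ on ``rabbit''. The second regards the opposite bet as fair. A gambler who places both bets has two returns whose product is $\frac43$, whichever animal it is.

Can two such beliefs both be stable? Kong \cite{kong} models a stable perception as a consensus among $n$ agents, each holding one component of the stimulus. In an $\epsilon$-consensus, no agent retains more than $\epsilon$ information about the target. The main theorem of that paper \cite[Theorem 4.2]{kong} concerns substitutes, that is, components that are independent given the target. It states that if each of two $\epsilon$-consensuses has probability above $2n\epsilon/d^2$ given the other, then their beliefs are at total variation distance less than $d$.

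The original proof, which is the only one we know of, has two stages. The first bounds the information that a consensus leaves unaggregated. It relies on the subadditivity lemma of Kong and Schoenebeck \cite[Lemma 3.9]{ks}, proved there by interaction information, the chain rule and induction. (Frongillo, Neyman and Waggoner \cite{fnw} independently showed that agreement implies accuracy under a related condition.) The second stage introduces the belief given both consensuses and splits into cases by the triangle inequality. It then applies Pinsker's inequality, and passes to the full-information beliefs by the convexity of KL divergence.

We follow the gambler instead. She bets against both consensuses, but only when the stimulus lies in their overlap. There, beliefs at distance $D$ guarantee her a total log return of at least $D^2$. Yet against either consensus, her expected log return is at most $n\epsilon$. Each claim takes one calculation, and comparing them proves the theorem. There are no intermediate beliefs, cases or induction, and neither Pinsker's inequality nor any other property of KL divergence is needed. The same comparison covers perfect consensus and Kong's theorem on low Gestalt complexity.

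Both claims draw on older ideas. Bounding log return by mutual information goes back to Kelly \cite{kelly} and to Barron and Cover \cite{bc}. Our upper bound is a betting form of the subadditivity in \cite{ks}, which we prove directly by the change of measure familiar from the Donsker--Varadhan formula \cite{dv}. Betting against two forecasters at once is Vovk's method for proving that opinions merge \cite[Theorem 2]{vovk}. His bets are square roots of likelihood ratios, and they give our lower bound when combined with a classical estimate for the Bhattacharyya coefficient (see \cite[Proposition 1]{sason}). We use two-valued bets, which make that estimate unnecessary. The idea of comparing two consensuses on their overlap is from \cite{kong}. What this paper adds is the resulting direct proof and the sharper bound.

\section{The Communication Model}

We recall the parts of the model of \cite{kong} that the theorem uses.

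\paragraph{Stimulus $\bX$ and Target $W$} Agent $i$ holds a signal $X_i$, and $\bX=(X_1,\dots,X_n)$. The target $W$ takes values in $\Omega$. As in \cite{kong}, the variables are discrete. Their ranges may be finite or countable. The signals are \emph{substitutes} if they are independent given $W$.

\paragraph{Histories are Hyperrectangles} The transcript of a deterministic protocol confines each signal to a set \cite{kn}. Accordingly, a \emph{history} is any event $h=\bigcap_i\{X_i\in B_i\}$ of positive probability. We also view it as a set of stimuli. For substitutes, whenever $\Pr[W=\omega,h]>0$,
\begin{equation}\label{eq:product}
\Pr[\bx\mid\omega,h]
=\prod_i\frac{\mathbf{1}[x_i\in B_i]\,\Pr[x_i\mid\omega]}{\Pr[X_i\in B_i\mid\omega]}
=\prod_i\Pr[x_i\mid\omega,h].
\end{equation}
In other words, substitutes remain substitutes given $h$, as observed in \cite{ks}.

\paragraph{Posterior Beliefs} The global belief at $h$ is $\bq_h(\omega)=\Pr[W=\omega\mid h]$. The ground truth belief at a stimulus $\bx$ of positive probability is $\bq_{\bx}(\omega)=\Pr[W=\omega\mid\bX=\bx]$. Beliefs are compared by $D_{TV}(\bq,\bq')=\frac12\sum_\omega|\bq(\omega)-\bq'(\omega)|$.

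\section{Stable Perception and Fair Bets}

A perception is stable when no single agent has much left to say about the target.

\begin{definition}[$\epsilon$-consensus \cite{ks,kong}]
For $\epsilon\ge0$, a history $h$ is an $\epsilon$-consensus if, for every $i$,
\[
\mi(X_i;W\mid h)=\sum_{x_i,\omega}\Pr[x_i,\omega\mid h]\ln\frac{\Pr[x_i\mid\omega,h]}{\Pr[x_i\mid h]}\le\epsilon .
\]
A $0$-consensus is called perfect.
\end{definition}

We use natural logarithms. An $\epsilon$-consensus in bits is also an $\epsilon$-consensus in this sense, so our upper bounds hold under either convention.

\begin{definition}[Fair Bet]
A bet is a function $b:\Omega\to(0,\infty)$ with finitely many values. It is fair at belief $\bq$ if $\sum_\omega\bq(\omega)b(\omega)=1$.
\end{definition}

Here $b(\omega)$ is the return on a unit stake when $W=\omega$. Declining to bet is the fair bet $b\equiv1$.

\section{Impact of Substitutes on Perception}

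This section proves the main theorem, deduces the low complexity theorem from it, and examines how tight the bound is.

\subsection{Substitutes $\Rightarrow$ Monostable Perception}

\begin{theorem}[Substitutes $\Rightarrow$ Monostable Perception]\label{thm:main}
Suppose $X_1,\dots,X_n$ are independent given $W$. Let $h,h'$ be $\epsilon$-consensuses with $\Pr[h\cap h']>0$, and let $D=D_{TV}(\bq_h,\bq_{h'})$. Then
\begin{equation}\label{eq:main}
D^2\;\le\;\ln\frac1{1-D^2}\;\le\;\frac{n\epsilon}{\Pr[h'\mid h]}+\frac{n\epsilon}{\Pr[h\mid h']}.
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] if $d>0$ and both $\Pr[h'\mid h]$ and $\Pr[h\mid h']$ exceed $2n\epsilon/d^2$, then $D<d$;
\item[(b)] if $\epsilon=0$, then $\bq_h=\bq_{h'}=\bq_{\bx}$ for every stimulus $\bx\in h\cap h'$ of positive probability.
\end{enumerate}
\end{theorem}

Parts (a) and (b) together are \cite[Theorem 4.2]{kong}. In each of them, the condition $\Pr[h\cap h']>0$ holds automatically. The proof bounds the gambler's log return from below and from above.

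\paragraph{Disagreement $\Rightarrow$ Sure Profit} Against each belief, the gambler favors the outcomes that the other belief rates higher.

\begin{lemma}\label{lem:profit}
If $D=D_{TV}(\bq,\bq')<1$, there are bets $b$, fair at $\bq$, and $b'$, fair at $\bq'$, such that $b(\omega)b'(\omega)\ge 1/(1-D^2)$ for every $\omega$.
\end{lemma}

\begin{proof}
Let $s(\omega)=D$ if $\bq'(\omega)>\bq(\omega)$, and $s(\omega)=-D$ otherwise. Take $b=(1+s)/Z$ and $b'=(1-s)/Z'$, where $Z=\E_{\bq}[1+s]$ and $Z'=\E_{\bq'}[1-s]$ make the bets fair. Then
\[
Z+Z'=2-D\sum_\omega|\bq'(\omega)-\bq(\omega)|=2(1-D^2).
\]
By AM--GM, $ZZ'\le(1-D^2)^2$. Hence $bb'=(1-D^2)/(ZZ')\ge1/(1-D^2)$.
\end{proof}

\paragraph{Consensus $\Rightarrow$ Small Profit} Under substitutes, a gambler gains little against a consensus, even if she looks at the stimulus before deciding whether to bet.

\begin{lemma}\label{lem:small}
Suppose the signals are substitutes, $h$ is an $\epsilon$-consensus, and $b$ is fair at $\bq_h$. For every history $h'$ with $\Pr[h\cap h']>0$,
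\[
\Pr[h'\mid h]\cdot\E[\ln b(W)\mid h\cap h']\le n\epsilon .
\]
\end{lemma}

\begin{proof}
Write $P=\Pr[\,\cdot\mid h]$. Let $b_{\bx}=b$ if $\bx\in h'$ and $b_{\bx}\equiv1$ otherwise, so that every $b_{\bx}$ is fair at $\bq_h$. Consider the random variable
\[
L=b_{\bX}(W)\prod_i\frac{P(X_i)}{P(X_i\mid W)} .
\]
By \eqref{eq:product}, $P(\bx,\omega)=\bq_h(\omega)\prod_iP(x_i\mid\omega)$, so the denominators cancel in the expectation:
\[
\E_P[L]\le\sum_{\bx}\Big(\prod_iP(x_i)\Big)\sum_\omega\bq_h(\omega)b_{\bx}(\omega)=1.
\]
The inequality only adds the nonnegative terms with $P(\bx,\omega)=0$. Since $\ln L\le L-1$, we get\footnote{The expectation may be split for countable ranges too. The term $\ln b_{\bX}(W)$ is bounded. For $r_i=P(X_i\mid W)/P(X_i)$, the negative part of $\ln r_i$ is at most $1/r_i$, which has mean at most $1$. As $\E_P[\ln r_i]\le\epsilon$, each $\ln r_i$ is integrable.}
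\[
0\ge\E_P[\ln L]=\Pr[h'\mid h]\cdot\E[\ln b(W)\mid h\cap h']-\sum_i\mi(X_i;W\mid h).
\]
The last sum is at most $n\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Any outcome that is possible given $h\cap h'$ has positive mass under both $\bq_h$ and $\bq_{h'}$, so $D<1$. Take the bets $b,b'$ of Lemma \ref{lem:profit} for these two beliefs. Applying Lemma \ref{lem:small} to $h$ and to $h'$ gives
\[
\ln\frac1{1-D^2}\le\E[\ln b(W)+\ln b'(W)\mid h\cap h']\le\frac{n\epsilon}{\Pr[h'\mid h]}+\frac{n\epsilon}{\Pr[h\mid h']}.
\]
Together with $\ln(1-D^2)\le-D^2$, this is \eqref{eq:main}.

In (a), each term on the right is less than $d^2/2$. In (b), the history $\{\bX=\bx\}$ is itself a perfect consensus, because every signal is constant on it. Pairing it with $h$, and then with $h'$, in \eqref{eq:main} gives $\bq_h=\bq_{\bx}=\bq_{h'}$.
\end{proof}

\subsection{Low Complexity $\Rightarrow$ Monostable Perception}

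Now let the signals have an arbitrary joint distribution with $W$. The \emph{Gestalt complexity} of a stimulus $\bx$ at level $\epsilon$ is the supremum of $\mi(\bX;W\mid h)$ over the $\epsilon$-consensuses $h$ that contain $\bx$. Kong's theorem for this measure is the one-signal case of Theorem \ref{thm:main}.

\begin{corollary}[{\cite[Theorem 4.4]{kong}}]
Let $\bx$ have Gestalt complexity $g$ at level $\epsilon$, and let $h,h'$ be $\epsilon$-consensuses that contain $\bx$. If $d>0$ and both $\Pr[h'\mid h]$ and $\Pr[h\mid h']$ exceed $2g/d^2$, then $D_{TV}(\bq_h,\bq_{h'})<d$.
\end{corollary}

\begin{proof}
Give all of $\bX$ to a single agent. Conditional independence is then vacuous, and $h,h'$ are $g$-consensuses. Apply Theorem \ref{thm:main}(a) with $n=1$.
\end{proof}

\subsection{Tight or Not?}

Inequality \eqref{eq:main} says more than part (a). To conclude that $D<d$ for some $d\in(0,1)$, it suffices that the harmonic mean of the two overlaps exceed $2n\epsilon/\ln\frac1{1-d^2}$. Two examples, given in the appendix, limit the room for further improvement.

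\begin{proposition}[Tightness]\label{prop:tight}
\leavevmode
\begin{enumerate}
\item[(i)] For $n=1$ and each $d\in(0,1)$, there are instances with $D=d$ in which the right side of \eqref{eq:main} is arbitrarily close to $\ln\frac1{1-d^2}$. Moreover, for $n=1$ the constant $2$ in Theorem \ref{thm:main}(a) cannot be replaced by a smaller constant.
\item[(ii)] For each $n$, there are $n$ substitutes and two $\frac1n$-consensuses $h,h'$ with $\Pr[h'\mid h],\Pr[h\mid h']\ge\frac12$ and $D>\frac15$. Hence the factor $n$ in Theorem \ref{thm:main}(a) cannot be replaced by $o(n)$.
\end{enumerate}
\end{proposition}

\section{Conclusion and Discussion}

Under substitutes, monostability reflects the small room for arbitrage between overlapping consensuses, in keeping with the market view of perception in \cite{kong}. Conditional independence enters the proof at one point, the cancellation that gives $\E_P[L]\le1$. We have not determined the best constant in Theorem \ref{thm:main}(a) for each fixed $n\ge2$.

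\appendix

\section{Proof of Proposition \ref{prop:tight}}

\paragraph{Part (i)} Fix $0<p<1-d$. Let the single signal $X$ take the values $-1,0,1$ with probabilities proportional to $1-p,\;p,\;1-p$. Let $W\in\{-1,1\}$ satisfy $\E[W\mid X]=dX/(1-p)$. Take $h=\{X\ge0\}$ and $h'=\{X\le0\}$. Both overlaps equal $p$. The means of $W$ given $h$ and $h'$ are $d$ and $-d$, so $D=d$.

Put $\varphi(m)=\frac12\big[(1+m)\ln(1+m)+(1-m)\ln(1-m)\big]$. A sign with mean $m$ has entropy $\ln2-\varphi(m)$, so
\[
\epsilon_p:=\mi(X;W\mid h)=\mi(X;W\mid h')=(1-p)\,\varphi\Big(\frac d{1-p}\Big)-\varphi(d).
\]
With $\epsilon=\epsilon_p$, the right side of \eqref{eq:main} is $2\epsilon_p/p$. Differentiating at $p=0$ gives
\[
\lim_{p\to0}\frac{2\epsilon_p}{p}=2\big(d\varphi'(d)-\varphi(d)\big)=\ln\frac1{1-d^2}.
\]
Given $0<c<2$, choose $d$ small enough that $\frac c2\ln\frac1{1-d^2}<d^2$. For small $p$ we then have $p>c\,\epsilon_p/d^2$, although $D=d$.

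\paragraph{Part (ii)} Let $W$ be a uniform bit. Given $W$, let the $X_i$ be independent bits with $\Pr[X_i=1\mid W]=W/n$. Let $h$ be the whole space and $h'=\{\bX=(0,\dots,0)\}$. Then $\Pr[h\mid h']=1$, $\Pr[h'\mid h]\ge\frac12$, and $h'$ is a perfect consensus. With $m=\frac1{2n}$, the inequality $\ln t\le t-1$ gives
\[
\mi(X_i;W)\le\sum_{x\in\{0,1\}}\frac{\operatorname{Var}\big(\Pr[X_i=x\mid W]\big)}{\Pr[X_i=x]}=\frac{m^2}{m}+\frac{m^2}{1-m}=\frac1{2n-1}\le\frac1n ,
\]
so $h$ is a $\frac1n$-consensus. Finally, $\bq_h(1)=\frac12$ and $\bq_{h'}(1)=\frac{u}{1+u}$, where $u=(1-\frac1n)^n\le\frac1e$. Therefore $D\ge\frac12-\frac1{1+e}>\frac15$. \qed

\end{document}
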